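# Gap-Adaptive Batched Algorithm for Contextual Linear Bandits with Large Action Space via Squared-Regret Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a batched algorithm for contextual linear bandits that accesses the action sets only through a linear optimization oracle and has gap-dependent regret with the optimal dependence on the dimension $d$. With $O(\log T)$ batches and three oracle calls per round, its expected regret is $O(d(d+\log T)\log T/\Delta_{\min})$. Hanna, Yang and Fragouli obtained $\tilde O(d^3/\Delta_{\min})$ for a fixed action set and left the contextual case open. To our knowledge, no oracle-based contextual algorithm had achieved $\tilde O(d^2/\Delta_{\min})$, even without batching.

More generally, the algorithm adapts to any distribution of the gaps, and we give a lower bound for every gap distribution and batch schedule. Under a margin condition with exponent $\alpha$, and for $d\gtrsim\log T$, the two bounds show that the minimax regret with $M$ batches is
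$$\Theta\big(d^2(T/d^2)^{1/(1+\beta+\dots+\beta^{M-1})}\big),\qquad \beta=\tfrac{1+\alpha}{2+\alpha},$$
with constants that depend only on the margin parameters. The upper bounds all follow from one estimate on the sum of squared regrets in a batch.

## 1 Introduction

A contextual linear bandit presents the learner with a new set of actions $\mathcal A_t\subseteq\mathbb R^d$ in each of $T$ rounds. The learner picks an action and earns a noisy reward, whose mean is an unknown linear function of that action. Regret is the total mean reward lost against the best action of each round. In the worst case it is of order $d\sqrt T$. It can be much smaller when the best action is usually separated from the others by a gap.

**Batched Setting.** Rewards often arrive late or are expensive to process. The batched model divides the horizon into $M$ intervals and lets the learner use the rewards of an interval only once it has ended. One would like to know how much of the benefit of a gap survives when $M$ is small.

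**Large Action Space.** When actions are paths, matchings or vertices of a polytope, the learner cannot list them, but it can often maximize a linear function over them. Hanna, Yang and Fragouli [13] gave the first batched contextual algorithm that needs only this operation. Its regret is $\tilde O(d^{3/2}\sqrt T)$. For a fixed action set with minimum gap $\Delta_{\min}$, they also proved the bound $\tilde O(d^3/\Delta_{\min})$ with $O(\log T)$ batches. They handle contexts by a reduction that can shrink the gap arbitrarily, and they leave gap-dependent bounds for contextual bandits open [13, Section 4].

**Our Contributions.** We resolve this question in the model of [13] and remove the excess factor of $d$. Let $K\le\infty$ bound the number of actions per round, and put
$$\kappa=\lceil\min\{d,\log K\}+\log T\rceil,\qquad D=d\kappa .$$

- In a batch of length $T_m$ that follows one of length $T_{m-1}$, the squared regrets of our algorithm sum to $O(DT_m/T_{m-1})$ in expectation. A high-probability version also holds. This gives a regret bound for every gap distribution (Theorem 1).
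- With $O(\log T)$ batches, a single run has expected regret $O(\min\{\sqrt{DT},\,D\log T/\Delta_{\min}\})$. Under a margin condition with any fixed exponent $\alpha$, regret of order $T^{1/(2+\alpha)}$ needs only $O(\log\log T)$ batches (Corollary 1).
- The algorithm makes $3T$ oracle calls, against $\tilde O(d^3T)$ for the contextual algorithm of [13], and stores no past action set (Theorem 2).
- We prove a lower bound for every gap distribution and schedule, valid also for inefficient algorithms (Theorem 3). For large action spaces it matches the upper bound within a factor $O(M)$ in general, and within a constant under a fixed margin condition with $\alpha<\infty$.

**Related Work.** Optimistic algorithms have regret $\tilde O(d^2/\Delta_{\min})$, proved by bounding the squared regret [8, 1]. Recent work [16] shows that $d^2$ is necessary in the sequential setting. Bounds that allow occasional small gaps appear in [11, 14], and the sequential exponent $1/(2+\alpha)$ appears in [14]. Faster rates are possible when the contexts are diverse [5], which we do not assume.

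**Batched algorithms.** The methods of [17, 22, 20] attain nearly optimal worst-case regret with $O(\log\log T)$ batches. They eliminate actions and so must scan the action set. Yu and Oh [20] distinguish policies that react to the contexts of the current batch from policies that are fixed for the whole batch. The model of [13] permits the first kind, which our main algorithm uses. Theorem 4 covers the second kind.

**Efficient algorithms for large action spaces.** Polyhedral confidence sets [8] and inflated Thompson sampling [3, 2, 11] use only a linear optimization oracle, and their gap-dependent bounds scale as $d^3$. The closest work in technique is that of Gopalan [10], who obtains $O(d\sqrt T)$ expected regret for a fixed action set using stages of doubling length. Three ingredients of our proof appear there: fixing the sampling mean during a stage, measuring estimation error after subtracting a multiple of the gap, and comparing the regression error with a Gaussian through convex functions. We add second-moment bounds, which are what gap-dependent rates require, and we handle contexts, rapidly growing batches and high probability. Table 1 in App. A compares the results.

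## 2 Model and Notation

**Notation.** We write $\mathcal B_1$ for the Euclidean unit ball, $\|a\|_{\mathbf V}^2=a^\top\mathbf Va$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The vector $g$ is standard Gaussian in $\mathbb R^d$. The letters $c,C$ denote positive universal constants, and $T\ge2$.

**Contextual Linear Bandits.** The sets $\mathcal A_t$ are nonempty, compact, and drawn i.i.d. from an unknown distribution $\mathcal D$. They have at most $K$ elements, where $K\in[2,\infty]$ is known. The reward is $r_t=\langle a_t,\theta_\star\rangle+\eta_t$.

Let $\mathcal F_t$ be the history through round $t$, including the learner's random draws. The set $\mathcal A_t$, the fresh draws of round $t$, and $\mathcal F_{t-1}$ are independent. Given all three, $\eta_t$ has mean zero. Define
$$\Delta_{\mathcal A}(a)=\max_{b\in\mathcal A}\langle b-a,\theta_\star\rangle,\qquad \Delta_t=\Delta_{\mathcal A_t}(a_t),\qquad R_T=\sum_{t=1}^T\Delta_t .$$
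We make the two assumptions of [13].

**Assumption 1.** *(Boundedness.)* Almost surely, $\theta_\star\in\mathcal B_1$, $\mathcal A_t\subseteq\mathcal B_1$ and $|r_t|\le1$.

**Assumption 2.** *(Linear optimization oracle.)* A measurable map $\mathcal O(\mathcal A;\theta)\in\arg\max_{a\in\mathcal A}\langle a,\theta\rangle$ can be evaluated in time $\mathcal T_{opt}$ and space $\mathcal M_{opt}$.

**Batched Setting.** The endpoints of the $M$ batches are chosen in advance. An action may depend on everything seen so far except the rewards of the current batch. The rounds of batch $m$ form the set $H_m$.

**Gaps.** Let $\operatorname{gap}(\mathcal A)=\inf\{\Delta_{\mathcal A}(a):a\in\mathcal A,\ \Delta_{\mathcal A}(a)>0\}$, with $\inf\emptyset=\infty$.

**Definition 1.** A **gap profile** is a nondecreasing function $F:(0,\infty)\to[0,1]$ with $F(x)=1$ for $x>1/8$. An instance has profile $F$ if $\mathbb P_{\mathcal A\sim\mathcal D}[\operatorname{gap}(\mathcal A)<x]\le F(x)$ for all $x$. We set
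$$\omega_F(v)=\min\Big\{1,\ \inf_{x>0}\Big(\frac vx+xF(x)\Big)\Big\}.$$

The cutoff $1/8$ is only a normalization. The function $\omega_F$ is nondecreasing, equals $1$ on $[1/4,\infty]$, and satisfies $\omega_F(\lambda v)\le\lambda\omega_F(v)$ for $\lambda\ge1$.

**Definition 2.** For $\Delta\in(0,1/8]$ and $\alpha\in[0,\infty)$, the **$(\alpha,\Delta)$-margin condition** is the profile $F(x)=\min\{1,(x/\Delta)^\alpha\}$. For $\alpha=\infty$ it is $F(x)=\mathbf 1(x>\Delta)$. We write
$$\beta=\frac{1+\alpha}{2+\alpha}\in[1/2,1],\qquad s_M=1+\beta+\dots+\beta^{M-1}\le\min\{M,2+\alpha\}.$$

The case $\alpha=0$ imposes nothing. The case $\alpha=\infty$ says that the minimum gap is at least $\Delta$.

## 3 Efficient Gap-Adaptive Algorithm for Contextual Linear Bandits

This section presents and analyzes our algorithm, GapBatch (Algorithm 1).

### 3.1 Main Result

A **schedule** is a sequence of integers $D=T_0\le T_1\le\dots\le T_M\le T$ with $T_1+\dots+T_M\ge T$. Batch $m$ has $T_m$ rounds, and play stops at round $T$. The results below are proved in App. E–G.

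**Theorem 1.** *Run Algorithm 1 with any schedule and any $p\in[1,D]$. Then every batch $m$ satisfies*
$$\Big\|\sum_{t\in H_m}\Delta_t^2\Big\|_{L^p}\le CpD\,\frac{T_m}{T_{m-1}}.\tag{1}$$
*Moreover, for every gap profile $F$ of the instance,*
$$\|R_T\|_{L^p}\le C\sum_{m=1}^MT_m\,\omega_F\Big(\frac{pD}{T_{m-1}}\Big).\tag{2}$$

The algorithm does not know $F$. Taking $p=1$ bounds the expected regret. For $e^{-D}\le\delta\le1/e$, take $p=\log(1/\delta)$. By Markov's inequality, $R_T$ is then at most $e$ times the right side of (2) with probability at least $1-\delta$.

**Corollary 1.** *Let $T\ge D$, and let the instance satisfy the $(\alpha,\Delta)$-margin condition.*

*(a) The schedule $T_m=\min\{T,2^mD\}$ uses $O(\log T)$ batches, depends on neither $\alpha$ nor $\Delta$, and gives*
$$\|R_T\|_{L^p}\le C\min\{2+\alpha,\log T\}\,\Delta^{1-2\beta}(pD)^\beta\,T^{1-\beta}.$$
*In particular, $\|R_T\|_{L^p}\le C\sqrt{pDT}$ on every instance. If the minimum gap is at least $\Delta$, then*
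$$\|R_T\|_{L^p}\le C\,\frac{pD\log T}{\Delta}.\tag{3}$$

*(b) For every $M\ge1$ there is a schedule with at most $M$ batches, independent of $\Delta$, for which*
$$\|R_T\|_{L^p}\le C\,s_M\,p^\beta\Delta^{1-2\beta}\,D\,(T/D)^{1/s_M}.\tag{4}$$
*If $\alpha<\infty$ and $M\ge(2+\alpha)\log(1+\log T)$, then $(T/D)^{1/s_M}\le e\,(T/D)^{1/(2+\alpha)}$.*

For comparison, take $K=\infty$ and $d\ge\log T$. With probability $1-\delta$, (3) gives regret $O(d^2\log(1/\delta)\log T/\Delta)$ for contextual bandits. Theorem 1 of [13] gives $O(d^3\log(T/\delta)\log T/\Delta)$, and only for a fixed action set. At $\alpha=0$, part (b) gives $O(d\sqrt{T\log(1/\delta)})$ with $O(\log\log T)$ batches, in place of $\tilde O(d^{3/2}\sqrt T)$.

**Theorem 2.** *Algorithm 1 makes at most $3T$ oracle calls, runs in time $O(T(d^2+\mathcal T_{opt}))$, and uses $O(d^2+\mathcal M_{opt})$ memory.*

### 3.2 GapBatch (Algorithm 1) Description

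**Intuition.** Worst-case regret requires only that the average of $\Delta_t$ be small. To profit from a gap, the learner must also make large mistakes rarely, and a second-moment bound expresses this. We play the best action for a randomly perturbed estimate. We will show that the squared norm of this action, measured in the covariance of the perturbation, controls both the present cost of exploration and the error of the next estimate. A determinant argument bounds the sum of these squared norms.

---

**Algorithm 1 [GapBatch]**

1. Input: schedule $\{T_m\}$ and parameter $p$. Set $\sigma=\sqrt{32\pi p}$ and $\theta_1=0$.
2. **For** $m=1,\dots,M$:
   - Set $\rho_m=12\sqrt{T_m/T_{m-1}}$, $h_m=\lceil T_m/\kappa\rceil$ and $\mathbf W=\mathbf I$.
   - **For** each $t\in H_m$:
     - Let $c_m(\mathcal A_t)=\theta_m$ if $\max_{a\in\mathcal A_t}|\langle a,\theta_m\rangle|\le2$, and $c_m(\mathcal A_t)=0$ otherwise.
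     - Let $\mathbf W_t=\mathbf W$, draw $g_t\sim N(0,\mathbf I)$, and play $a_t=\mathcal O\big(\mathcal A_t;\,c_m(\mathcal A_t)+\rho_m\sigma\mathbf W_t^{-1/2}g_t\big)$.
     - Update $\mathbf W\leftarrow\mathbf W+\kappa\,a_ta_t^\top$.
     - After every $h_m$ rounds of the batch, update $\mathbf W\leftarrow(\mathbf W+\mathbf I)/2$.
   - Compute $\mathbf V_m=\mathbf I+\sum_{t\in H_m}a_ta_t^\top$ and $\theta_{m+1}=\mathbf V_m^{-1}\sum_{t\in H_m}r_ta_t$.

---

**Steps.** Three choices matter.

First, the factor $\rho_m$ sets the exploration to the accuracy of the previous batch, as the weights in the soft elimination of [13] do. It lets the error of $\theta_m$ contract quickly enough however fast the batches grow.

Second, the matrix $\mathbf W$ overweights new actions and discounts old ones. Discounted design matrices are familiar from nonstationary bandits [18]. Here they turn the multiplicative $\log T$ of the usual elliptical potential argument [8, 1] into the additive $\log T$ in $\kappa$.

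Third, on a context where $\theta_m$ predicts impossible rewards, we replace it by zero. This keeps the error on rare contexts bounded.

### 3.3 Proof Outline for Theorem 1

Fix a batch $m$. The first lemma is deterministic and is proved in App. B.

**Lemma 1.** *We have $\mathbf W_t\succeq\mathbf I$ for all $t\in H_m$, and*
$$\frac1{T_m}\sum_{t\in H_m}\mathbf W_t\preceq4\mathbf V_m,\qquad \sum_{t\in H_m}\min\{1,\kappa\|a_t\|^2_{\mathbf W_t^{-1}}\}\le6D .$$

For an action set $\mathcal A$ and a matrix $\mathbf W\succeq\mathbf I$, define
$$\begin{aligned}
\hat\Delta(a)&=\max_{b\in\mathcal A}\langle b-a,c_m(\mathcal A)\rangle\in[0,4],&
a(g)&=\mathcal O\big(\mathcal A;c_m(\mathcal A)+\rho_m\sigma\mathbf W^{-1/2}g\big),\\
\phi_{\mathcal A}(u)&=\max_{a\in\mathcal A}\big\{|\langle a,u\rangle|-\hat\Delta(a)/\rho_m\big\},&
q_{\mathcal A}(\mathbf W)&=\mathbb E_g\min\{1,\kappa\|a(g)\|^2_{\mathbf W^{-1}}\},
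\end{aligned}$$
and let $\Phi_{\mathcal A}(\mathbf W)=\mathbb E_g\,\phi_{\mathcal A}(\sigma\mathbf W^{-1/2}g)^2$.

The function $\phi_{\mathcal A}$ is convex and nonnegative. It measures the effect of an error $u$ on all of $\mathcal A$, with an allowance for actions that look poor. In contrast, $q_{\mathcal A}$ involves only the action that would be played. The next lemma, proved in App. C, connects them.

**Lemma 2.** *For any $\sigma\ge1$:*

*(a) if $q_{\mathcal A}(\mathbf W)<1/4$, then $\Phi_{\mathcal A}(\mathbf W)\le102\,\sigma^2q_{\mathcal A}(\mathbf W)$;*

*(b) $\mathbb E_g\hat\Delta(a(g))^2\le32\rho_m^2\sigma^2q_{\mathcal A}(\mathbf W)+16/T^2$.*

We show that $\Phi_{\mathcal A}$ is convex and nonincreasing in $\mathbf W$. Part (a) therefore passes from the matrices $\mathbf W_t$ to the regression matrix $\mathbf V_m$. This gives the following bound on a fresh context, proved in App. D.

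**Lemma 3.** $\ \big\|\mathbb E_{\mathcal A\sim\mathcal D}\min\{1,\phi_{\mathcal A}(\theta_{m+1}-\theta_\star)^2\}\big\|_{L^p}\le CpD/T_m$.

An induction over batches then shows that the estimated and true gaps agree up to constant factors and an additive error of mean square $O(pD/T_{m-1})$. Together with Lemma 2(b), this proves (1). Separating the rounds with $\Delta_t\ge x$ from those with $\Delta_t<x$ gives (2). $\square$

## 4 Lower Bound and Policies Fixed Within a Batch

Call the action space **large** if $\min\{d,\log K\}\ge C_0\log T$, where $C_0\ge1$ is a sufficiently large universal constant. Put $D_0=d\min\{d,\log K\}$ in that case, and $D_0=d$ otherwise. Then $D/D_0\le4$ for large action spaces, and $D/D_0=O(\log T)$ always. The next two results are proved in App. H.

**Theorem 3.** *Let $2\le d\le\min\{K,T\}$. Consider any algorithm, efficient or not, whose batches end at $0=t_0<t_1<\dots<t_M=T$. For every gap profile $F$ there is an instance with profile $F$ on which*
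$$\mathbb ER_T\ge c\max_{1\le m\le M}t_m\,\omega_F(D_0/t_{m-1}).\tag{5}$$
*For the $(\alpha,\Delta)$-margin condition and $T\ge D_0/\Delta^2$, this gives*
$$\mathbb ER_T\ge c\,\frac{D_0}{\Delta}\Big(\frac{T\Delta^2}{D_0}\Big)^{1/s_M}.\tag{6}$$

**Corollary 2.** *In the setting of Theorem 3, let $T\ge D$.*

*(a) Run GapBatch with $p=1$ and $T_m=\max\{t_m,D\}$. For every profile $F$ simultaneously, its worst-case expected regret over instances with profile $F$ is at most $CMD/D_0$ times that of the given algorithm.*

*(b) Let the action space be large, $\alpha<\infty$ and $T\ge D_0/\Delta^2$. Under the $(\alpha,\Delta)$-margin condition, the minimax expected regret with $M$ batches is $\Theta\big(D_0(T/D_0)^{1/s_M}\big)$, and GapBatch attains it. The constants depend only on $\alpha$ and $\Delta$.*

Bound (6) also separates contextual bandits from linear bandits. For a fixed action set with a known gap, exploring in one batch and committing in a second gives logarithmic regret. With contexts and fixed $d$, regret polylogarithmic in $T$ requires $\Omega(\log T/\log\log T)$ batches, even if the gap is known to be at least $1/8$.

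GapBatch updates $\mathbf W$ during a batch, without using rewards. The contextual algorithm of [13] fixes its rule when the batch begins. We can meet this stricter requirement too, as shown in App. I.

**Theorem 4.** *For every schedule $T_0,\dots,T_M$ there is an algorithm with at most $2M$ batches that uses one fixed randomized policy in each batch, makes $O(T)$ oracle calls, and satisfies*
$$\mathbb ER_T\le C\sum_{m=1}^MT_m\,\omega_F\Big(\frac{D\log T}{T_{m-1}}\Big)$$
*for every gap profile $F$ of the instance. In particular, $O(\log T)$ fixed policies give expected regret $O(D\log^2T/\Delta_{\min})$.*

## 5 Conclusion

A linear optimization oracle and $O(\log T)$ batches suffice for regret $\tilde O(d^2/\Delta_{\min})$ in contextual linear bandits. For large action spaces, the same algorithm attains the minimax tradeoff between batches and regret under every fixed margin condition with $\alpha<\infty$. Two factors remain open: the factor $M$ between our bounds for general profiles, including $\alpha=\infty$, and a factor $\log T$ when the action space is not large.

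## A Table: comparison with related work

| Algorithm | Regret bound | Context | Linear oracle only | Batches |
|:-:|:-:|:-:|:-:|:-:|
| [1] | $\tilde O(d^2/\Delta_{\min})$ | ✓ | ✗ | $T$ |
| Thompson sampling [11] | $\tilde O(d^3/\Delta_{\min})$ | ✓ | ✓ | $T$ |
| [17, 22, 20] | $\tilde O(d\sqrt T)$ | ✓ | ✗ | $O(\log\log T)$ |
| [10] | $O(d\sqrt T)$ | ✗ | ✓ | $O(\log T)$ |
| [13] | $\tilde O(d^{3/2}\sqrt T)$ | ✓ | ✓ | $O(\log\log T)$ |
| [13] | $\tilde O(d^3/\Delta_{\min})$ | ✗ | ✓ | $O(\log T)$ |
| This paper | $\tilde O(d^2/\Delta_{\min})$ | ✓ | ✓ | $O(\log T)$ |
| This paper, fixed margin | $\tilde O\big(d^2(T/d^2)^{1/(2+\alpha)}\big)$ | ✓ | ✓ | $O(\log\log T)$ |

Table 1: Comparison when the number of actions is exponential in $d$.

In the upper-bound proofs we let every batch run to its full length, adding rounds with noiseless rewards after time $T$. This can only increase the sums being bounded.

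## B Proof of Lemma 1: the discounted design

The update $\mathbf W\leftarrow(\mathbf W+\mathbf I)/2$ halves $\mathbf W-\mathbf I$. Hence
$$\mathbf W_t=\mathbf I+\kappa\sum_{s\in H_m,\ s<t}2^{-j(s,t)}a_sa_s^\top\succeq\mathbf I,$$
where $j(s,t)$ counts the halvings between rounds $s$ and $t$. For fixed $s$, each value of $j(s,t)$ occurs at most $h_m$ times. So $\sum_t2^{-j(s,t)}\le2h_m\le4T_m/\kappa$, which proves the matrix inequality.

Adding $\kappa a_ta_t^\top$ raises $\log\det\mathbf W$ by $\log(1+\kappa\|a_t\|^2_{\mathbf W_t^{-1}})$. There are at most $\kappa$ halvings, and each lowers $\log\det\mathbf W$ by at most $d\log2$. The initial value is zero, and the final value is at most $d\log(1+T^2)\le3D$. Thus
$$\sum_{t\in H_m}\log\big(1+\kappa\|a_t\|^2_{\mathbf W_t^{-1}}\big)\le(3+\log2)D .$$
The claim follows from $\min\{1,x\}\le\log(1+x)/\log2$. ∎

## C Proof of Lemma 2: second moments in one round

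Write $q=q_{\mathcal A}(\mathbf W)$ and $X(g)=\min\{1,\kappa\|a(g)\|^2_{\mathbf W^{-1}}\}$, so that $\mathbb EX(g)=q$. Let
$$N(g)=\sup_{a\in\mathcal A\setminus\{0\}}\frac{|\langle a,\mathbf W^{-1/2}g\rangle|}{\|a\|_{\mathbf W^{-1}}},$$
with $N=0$ if $\mathcal A=\{0\}$. If $\log K\le d$, a union bound gives $\mathbb P[N^2>8\kappa]\le2Ke^{-4\kappa}$. Otherwise we use $N\le\|g\|_2$ and $\mathbb Ee^{\|g\|_2^2/4}=2^{d/2}$ to get the bound $2^{d/2}e^{-2\kappa}$. In both cases,
$$\mathbb P[N^2>8\kappa]\le T^{-2}\le1/4.\tag{7}$$

Define the convex Lipschitz function
$$f(g)=\max\Big\{0,\ \max_{a\in\mathcal A}\Big[\langle a,\mathbf W^{-1/2}g\rangle-\frac{\hat\Delta(a)}{\rho_m\sigma}\Big]\Big\}.$$
The inner maximum is attained at $a(g)$. Consequently
$$f(g)\le N(g)\|a(g)\|_{\mathbf W^{-1}},\qquad \phi_{\mathcal A}(\sigma\mathbf W^{-1/2}g)=\sigma\max\{f(g),f(-g)\}.\tag{8}$$

**Part (a).** At every $g$, either $0$ or $\mathbf W^{-1/2}a(g)$ is a subgradient of $f$. Since $\mathbf W\succeq\mathbf I$ and $\kappa\ge1$, we have $\|\nabla f(g)\|_2^2\le\|a(g)\|^2_{\mathbf W^{-1}}\le X(g)$ almost everywhere. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$ [4] gives $\operatorname{Var}f\le q$.

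By Markov's inequality, $\mathbb P[X>4q]\le1/4$. As $4q<1$, the event $X\le4q$ implies $\kappa\|a(g)\|^2_{\mathbf W^{-1}}\le4q$. With (7) and (8), this shows that $f\le\sqrt{32q}$ with probability at least $1/2$. Therefore
$$\mathbb Ef\le\sqrt{32q}+\sqrt{2\operatorname{Var}f}\le5\sqrt{2q},\qquad \mathbb Ef^2\le51q .$$
By (8), $\Phi_{\mathcal A}(\mathbf W)\le2\sigma^2\mathbb Ef^2\le102\sigma^2q$.

**Part (b).** Choose $\hat a\in\mathcal A$ with $\hat\Delta(\hat a)=0$. Then $-\langle\hat a,\mathbf W^{-1/2}g\rangle\le f(-g)$. The optimality of $a(g)$ and (8) give
$$\hat\Delta(a(g))\le\rho_m\sigma\langle a(g)-\hat a,\mathbf W^{-1/2}g\rangle\le\rho_m\sigma N(g)\big(\|a(g)\|_{\mathbf W^{-1}}+\|a(-g)\|_{\mathbf W^{-1}}\big).$$
It follows that
$$\hat\Delta(a(g))^2\le16\rho_m^2\sigma^2\big(X(g)+X(-g)\big)+16\cdot\mathbf 1(N^2>8\kappa).$$
Indeed, if $N^2>8\kappa$ or one of $X(\pm g)$ equals $1$, this holds because $\hat\Delta\le4$. Otherwise it follows from the preceding display. Take expectations and apply (7). ∎

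## D Proof of Lemma 3: estimation error on a fresh context

We need three auxiliary lemmas. The convexity in the first is proved for the Gaussian width of diagonal designs in [15, Proposition 7].

**Lemma 4.** *Let $f:\mathbb R^d\to[0,\infty)$ be convex with polynomial growth.*

*(a) The map $G(\mathbf W)=\mathbb Ef(\mathbf W^{-1/2}g)$ is nonincreasing and convex on positive definite matrices.*

*(b) For $p\ge1$, $\|f(g/\sqrt{2p})\|_{L^{2p}}\le\|f(g)\|_{L^2}$.*

*Proof.* (a) Increasing a Gaussian covariance amounts to adding an independent centered Gaussian. Jensen's inequality then gives monotonicity.

For convexity, let $\bar{\mathbf W}=\sum_i\lambda_i\mathbf W_i$ be a convex combination, and set $\mathbf P_i=\bar{\mathbf W}^{-1/2}\mathbf W_i\bar{\mathbf W}^{-1/2}$. The vector $\xi_i=\bar{\mathbf W}^{-1/2}\mathbf P_i^{-1/2}g$ has covariance $\mathbf W_i^{-1}$. Since $\sum_i\lambda_i\mathbf P_i=\mathbf I$ and $x^{-1/2}\ge(3-x)/2$, the symmetric matrix $\mathbf B=\sum_i\lambda_i\mathbf P_i^{-1/2}$ satisfies $\mathbf B\succeq\mathbf I$. Its eigenvalues are at least one, so $\mathbf B^2\succeq\mathbf I$.

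Thus $\sum_i\lambda_i\xi_i$ is Gaussian with covariance $\bar{\mathbf W}^{-1/2}\mathbf B^2\bar{\mathbf W}^{-1/2}\succeq\bar{\mathbf W}^{-1}$, and
$$G(\bar{\mathbf W})\le\mathbb Ef\Big(\sum_i\lambda_i\xi_i\Big)\le\sum_i\lambda_iG(\mathbf W_i).$$

(b) Let $P_rf(y)=\mathbb Ef(ry+\sqrt{1-r^2}\,g)$. Jensen's inequality gives $f(ry)\le P_rf(y)$. Nelson's hypercontractive inequality [4] states that $\|P_rf(g)\|_{L^{2p}}\le\|f(g)\|_{L^2}$ when $r^2\le1/(2p-1)$. Take $r=(2p)^{-1/2}$. ∎

Let $\mathcal G$ be generated by the history before batch $m$ and the pairs $(\mathcal A_t,g_t)$ for $t\in H_m$. All actions and matrices of the batch are $\mathcal G$-measurable. The next lemma is a bounded-noise version of the comparison in [10].

**Lemma 5.** *For $f$ as in Lemma 4, possibly depending on $\mathcal G$,*
$$\mathbb E[f(\theta_{m+1}-\theta_\star)\mid\mathcal G]\le2\,\mathbb E_gf(\sqrt{2\pi}\,\mathbf V_m^{-1/2}g).$$

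*Proof.* Contexts and Gaussian draws after round $t$ are independent of $\mathcal F_t$. Hence, given $\mathcal G$, the $\eta_t$ remain martingale differences with $|\eta_t|\le2$. We have
$$\theta_{m+1}-\theta_\star=\mathbf V_m^{-1}\Big(-\theta_\star+\sum_{t\in H_m}\eta_ta_t\Big).$$
Because $f\ge0$, we may replace $-\theta_\star$ by $\eta_0\theta_\star$, with $\eta_0$ an independent uniform sign, at the cost of a factor $2$.

Let $\psi$ be convex, let $\eta\in[-2,2]$ be centered, and let $z\sim N(0,1)$. Then
$$\mathbb E\psi(\eta)\le\tfrac12\big(\psi(2)+\psi(-2)\big)\le\mathbb E\psi(\sqrt{2\pi}z).$$
The first step bounds $\psi$ by its chord. The second is Jensen's inequality given the sign of $z$. Apply this conditionally to replace the noises by independent Gaussians, from the last round back to $\eta_0$. The resulting vector is centered Gaussian with covariance
$$2\pi\mathbf V_m^{-1}\Big(\theta_\star\theta_\star^\top+\sum_ta_ta_t^\top\Big)\mathbf V_m^{-1}\preceq2\pi\mathbf V_m^{-1}.$$
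Increasing the covariance to $2\pi\mathbf V_m^{-1}$ finishes the proof. ∎

**Lemma 6.** *Let $X_t\in[0,1]$ be a finite adapted sequence. Put $S=\sum_tX_t$ and $\bar S=\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]$. For $p\ge1$,*
$$\|S\|_{L^p}\le2\|\bar S\|_{L^p}+p,\qquad \|\bar S\|_{L^p}\le2\|S\|_{L^p}+2p .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Iterated conditioning gives $\mathbb Ee^Y\le1$ for both $Y=S-2\bar S$ and $Y=\bar S/2-S$. Since $y^p\le p^pe^y$ for $y\ge0$, both satisfy $\|\max\{Y,0\}\|_{L^p}\le p$. ∎

**Proof of Lemma 3.** Put $\bar q_{\mathcal A}=\frac1{T_m}\sum_{t\in H_m}q_{\mathcal A}(\mathbf W_t)$. Apply Lemma 6 to $X_t=\min\{1,\kappa\|a_t\|^2_{\mathbf W_t^{-1}}\}$. The contexts are i.i.d., so $\bar S=T_m\mathbb E_{\mathcal A}\bar q_{\mathcal A}$. Lemma 1 and $p\le D$ give
$$T_m\|\mathbb E_{\mathcal A}\bar q_{\mathcal A}\|_{L^p}\le14D.\tag{9}$$

Fix $\mathcal A$ and condition on $\mathcal G$. Suppose that $\bar q_{\mathcal A}\le1/8$. Then $J=\{t\in H_m:q_{\mathcal A}(\mathbf W_t)<1/4\}$ has at least $T_m/2$ elements. By Lemma 1, the average of $\mathbf W_t$ over $J$ is at most $8\mathbf V_m$. Lemmas 4(a) and 2(a) now give
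$$\Phi_{\mathcal A}(8\mathbf V_m)\le\frac1{|J|}\sum_{t\in J}\Phi_{\mathcal A}(\mathbf W_t)\le204\,\sigma^2\bar q_{\mathcal A}.\tag{10}$$

Let $Y_{\mathcal A}=\min\{1,\phi_{\mathcal A}(\theta_{m+1}-\theta_\star)^2\}$. Apply Lemma 5 to $\phi_{\mathcal A}^{2p}$, and then Lemma 4(b). Since $\sigma^2/8=4\pi p$,
$$\mathbb E[Y_{\mathcal A}^p\mid\mathcal G]^{1/p}\le2\,\mathbb E_g\phi_{\mathcal A}(\sqrt{4\pi p}\,\mathbf V_m^{-1/2}g)^2=2\Phi_{\mathcal A}(8\mathbf V_m)\le408\,\sigma^2\bar q_{\mathcal A}.$$
If $\bar q_{\mathcal A}>1/8$, the left side is still at most $408\sigma^2\bar q_{\mathcal A}$, because $Y_{\mathcal A}\le1$. Minkowski's integral inequality yields
$$\mathbb E[(\mathbb E_{\mathcal A}Y_{\mathcal A})^p\mid\mathcal G]^{1/p}\le408\,\sigma^2\,\mathbb E_{\mathcal A}\bar q_{\mathcal A}.$$
Take $L^p$ norms and use (9). ∎

## E Proof of Theorem 1: regret analysis

Define
$$\operatorname{err}_{\mathcal A}(\theta)=\max_{a\in\mathcal A}\big\{|\langle a,\theta-\theta_\star\rangle|-\tfrac14\Delta_{\mathcal A}(a)\big\}\ge0,$$
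and let $\epsilon_m(\mathcal A)=\operatorname{err}_{\mathcal A}(c_m(\mathcal A))$ and $\mathcal E_m=\mathbb E_{\mathcal A}\epsilon_m(\mathcal A)^2$. The induction below is a mean-square counterpart of [13, Lemma 5].

**Step 1: the effect of replacing the estimate.** We claim that
$$\epsilon_m(\mathcal A)\le3\min\{1,\operatorname{err}_{\mathcal A}(\theta_m)\}.\tag{11}$$
If $\max_a|\langle a,\theta_m\rangle|\le2$, then $\epsilon_m(\mathcal A)=\operatorname{err}_{\mathcal A}(\theta_m)\le3$, and (11) holds. Otherwise some action has $|\langle a,\theta_m-\theta_\star\rangle|>1$. Since $\Delta_{\mathcal A}\le2$, we get $\operatorname{err}_{\mathcal A}(\theta_m)>1/2$, whereas $\epsilon_m(\mathcal A)=\operatorname{err}_{\mathcal A}(0)\le1$.

**Step 2: estimated and true gaps.** Write $\epsilon=\epsilon_m(\mathcal A)$. Let $\hat a$ and $a^\star$ be optimal in $\mathcal A$ for $c_m(\mathcal A)$ and $\theta_\star$, respectively. By the definition of $\epsilon$,
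$$\hat\Delta(a)=\langle\hat a-a,c_m(\mathcal A)\rangle\le\Delta_{\mathcal A}(a)-\Delta_{\mathcal A}(\hat a)+\tfrac14\big(\Delta_{\mathcal A}(a)+\Delta_{\mathcal A}(\hat a)\big)+2\epsilon .$$
Also $\hat\Delta(a)\ge\langle a^\star-a,c_m(\mathcal A)\rangle\ge\Delta_{\mathcal A}(a)-\frac14\Delta_{\mathcal A}(a)-2\epsilon$. Therefore
$$\tfrac34\Delta_{\mathcal A}(a)-2\epsilon\le\hat\Delta(a)\le\tfrac54\Delta_{\mathcal A}(a)+2\epsilon.\tag{12}$$

**Step 3: contraction.** Let $\phi=\phi_{\mathcal A}(\theta_{m+1}-\theta_\star)$. By (12) and $\rho_m\ge12$, every $a\in\mathcal A$ satisfies
$$|\langle a,\theta_{m+1}-\theta_\star\rangle|\le\phi+\frac{\hat\Delta(a)}{\rho_m}\le\phi+\frac14\Delta_{\mathcal A}(a)+\frac{2\epsilon}{\rho_m}.$$
So $\operatorname{err}_{\mathcal A}(\theta_{m+1})\le\phi+2\epsilon/\rho_m$. By (11), $\epsilon_{m+1}(\mathcal A)\le3\min\{1,\phi\}+6\epsilon/\rho_m$. Squaring gives
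$$T_m\,\epsilon_{m+1}(\mathcal A)^2\le18\,T_m\min\{1,\phi^2\}+\tfrac12T_{m-1}\,\epsilon_m(\mathcal A)^2 .$$
Average over $\mathcal A$ and apply Lemma 3:
$$T_m\|\mathcal E_{m+1}\|_{L^p}\le CpD+\tfrac12T_{m-1}\|\mathcal E_m\|_{L^p}.$$
Since $\mathcal E_1\le1$ and $T_0=D$, induction gives
$$\|\mathcal E_m\|_{L^p}\le CpD/T_{m-1}\quad\text{for all }m.\tag{13}$$

**Step 4: squared regret.** By (12), $\Delta_{\mathcal A}(a)^2\le4\hat\Delta(a)^2+16\epsilon^2$. Lemma 2(b) then gives
$$\frac1{T_m}\sum_{t\in H_m}\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le128\rho_m^2\sigma^2\,\mathbb E_{\mathcal A}\bar q_{\mathcal A}+\frac{64}{T^2}+16\,\mathcal E_m.\tag{14}$$
By (9) and (13), the right side has $L^p$ norm at most $CpD/T_{m-1}$. Lemma 6, applied to $\Delta_t^2/4\in[0,1]$, proves (1).

**Step 5: gap profiles.** If $0<\Delta_t<x$, then $\operatorname{gap}(\mathcal A_t)<x$. So for every $x>0$,
$$\Delta_t\le\Delta_t^2/x+x\,\mathbf 1(\operatorname{gap}(\mathcal A_t)<x).\tag{15}$$
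Put $v=pD/T_{m-1}$, and note that $T_mv\ge p$. For $x\le1/8$, (1) and Lemma 6 give
$$\Big\|\sum_{t\in H_m}\Delta_t\Big\|_{L^p}\le\frac{CT_mv}x+x\big(2T_mF(x)+p\big)\le C'T_m\Big(\frac vx+xF(x)\Big).$$
For $x>1/8$, the final bound follows directly from (1) and (15), since $F(x)=1$. The regret of the batch is also at most $2T_m$. Minimizing over $x$ and summing over $m$ proves (2). ∎

## F Proof of Corollary 1: choice of batch lengths

For the $(\alpha,\Delta)$-margin profile,
$$\Delta\min\{1,v/\Delta^2\}^\beta\le\omega_F(v)\le2\Delta(v/\Delta^2)^\beta.\tag{16}$$
To see this, let $x_\ast=\Delta(v/\Delta^2)^{1-\beta}$, so that $v/x_\ast=\Delta(v/\Delta^2)^\beta$. We have $x_\ast F(x_\ast)\le v/x_\ast$, which gives the upper bound. If $v\le\Delta^2$, then $v/x\ge v/x_\ast$ for $x\le x_\ast$, and $xF(x)\ge v/x_\ast$ for $x>x_\ast$. This gives the lower bound, which extends to larger $v$ by monotonicity.

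**Part (a).** End the schedule at the first $m$ with $T_m=T$. Since $T_m\le2T_{m-1}$, the $m$th term of (2) is at most $C\Delta^{1-2\beta}(pD)^\beta T_m^{1-\beta}$. There are $O(\log T)$ terms, each with $T_m\le T$. For $\alpha<\infty$, summing the geometric series also gives $\sum_mT_m^{1-\beta}\le C(2+\alpha)T^{1-\beta}$.

**Part (b).** Write $s=s_M$, $Q=e(T/D)^{1/s}$ and $Q_m=Q\beta^{M-m}$ for $1\le m\le M$. Discard the initial indices with $Q_m<1$. Set $u=1$ just before the first remaining index, and define $u_m=Q_mu_{m-1}^\beta$ from then on. The sequence $u_m$ is nondecreasing because $Q_m$ is. The discarded indices have $\log Q_m<0$, so
$$\log u_M\ge\sum_{j=0}^{M-1}\beta^j\log(Q\beta^j)\ge s\log Q-s=\log(T/D).$$
The second inequality uses $\log(1/\beta)\sum_{j<M}j\beta^j\le(1-\beta)\sum_{j<M}j\beta^{j-1}\le s$.

Take $T_m=\min\{T,\lceil Du_m\rceil\}$ and stop at the first index with $T_m=T$. After renumbering, this is a schedule with at most $M$ batches. It satisfies $T_m\le2Du_m$ and $T_{m-1}\ge Du_{m-1}$. By (16), the corresponding term of (2) is at most $4p^\beta\Delta^{1-2\beta}DQ_m$. Since $\sum_mQ_m\le sQ$, we obtain (4).

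Finally, let $M\ge(2+\alpha)\log(1+\log T)$. Then $\beta^{-M}\ge e^{(1-\beta)M}\ge1+\log T$, and
$$\frac1s-(1-\beta)=\frac{1-\beta}{\beta^{-M}-1}\le\frac1{\log T}.$$
This proves the last claim. ∎

## G Proof of Theorem 2: complexity of Algorithm 1

We count an arithmetic operation, a square root or a scalar Gaussian draw as one step. Oracle calls at $\pm\theta_m$ determine $c_m(\mathcal A_t)$, and a third call returns $a_t$.

Keep a Cholesky factorization $\mathbf W=\mathbf L\mathbf L^\top$. The vector $\mathbf L^{-\top}g$ has the same law as $\mathbf W^{-1/2}g$. Computing it takes $O(d^2)$ steps, as do the rank-one update of $\mathbf L$ and the updates of the regression sums.

A halving requires a new factorization, at cost $O(d^3)$, once every $h_m\ge d$ rounds. The regression costs $O(d^3)$ once per completed batch, and $T_m\ge d$. The amortized cost is thus $O(d^2)$ per round. Only a constant number of matrices and vectors are stored. ∎

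## H Proof of Theorem 3 and Corollary 2: lower bounds

Rewards take values $\pm1$. For $\lambda\in(0,1]$ and a finite set $\mathcal U$ of unit vectors, let $\mathcal D_\lambda$ present $\mathcal U$ with probability $\lambda$ and $\{0\}$ otherwise.

**Lemma 7.** *There is a universal $c_0\in(0,1)$ with the following property. Let $0<x\le1/8$, $n\le T$ and $n\lambda x^2\le c_0D_0$. Then there are $N\le K$, a set $\mathcal U=\{b_1,\dots,b_N\}$, and parameters $\theta^1,\dots,\theta^N\in\mathcal B_1$ such that:*

*(a) $\langle b_i-b_j,\theta^i\rangle\ge x$ whenever $i\ne j$;*

*(b) if $I$ is uniform and $\theta_\star=\theta^I$, then any estimate of $I$ from $n$ rounds of adaptive play under $\mathcal D_\lambda$ is wrong with probability at least $1/4$.*

*Proof when $D_0=d$.* Take $b_i=e_i$ and $\theta^i=xe_i$ for $i\le d$. Let $P_i$ be the law of the observations under $\theta^i$, and $P_0$ their law under the zero parameter. Each play of $e_i$ contributes $-\frac12\log(1-x^2)\le x^2$ to $\mathrm{KL}(P_0\|P_i)$. Hence $\frac1d\sum_i\mathrm{KL}(P_0\|P_i)\le n\lambda x^2/d\le c_0$. By Pinsker's inequality, the success probability is at most $1/d+\sqrt{c_0/2}\le3/4$, provided $c_0\le1/8$.

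*Proof for a large action space.* A Gaussian prior limits the information that adaptive play can gather (compare [7]), but it has no gap. We pass to a well-separated random sample from that prior, in the manner of channel resolvability [12].

**Construction.** Let $k=\min\{d,\log K\}$, $N=\lfloor e^{k/2000}\rfloor$ and $B=N^{1/4}$. Let $\nu$ be $N(0,\mathbf I/d)$ conditioned on $\|u\|_2\le2$. A transcript is a sequence $z=(a_s,r_s)_{s\le n}$ with $a_s\in\{\pm d^{-1/2}\}^d\cup\{0\}$ and $r_s=\pm1$. There are at most $2^{(d+2)n}\le e^{2T^2}$ transcripts. For each, define
$$L_z(u)=\prod_{s\le n}\big(1+2xr_s\langle a_s,u\rangle\big),\qquad \ell_z(u)=\frac{L_z(u)}{\mathbb E_\nu L_z},\qquad f_z=\min\{\ell_z,B\}.$$

Draw $u_1,\dots,u_N$ independently from $\nu$. Set $b_i=\operatorname{sign}(u_i)/\sqrt d$ and $\theta^i=2xu_i$, so that $\|\theta^i\|_2\le1/2$. We claim that, with positive probability,
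$$\langle b_i,u_i\rangle\ge\tfrac34\ \text{ for all }i,\qquad \langle b_j,u_i\rangle\le\tfrac14\ \text{ for all }i\ne j,\tag{17}$$
$$\frac1N\sum_if_z(u_i)\ge\mathbb E_\nu f_z-\tfrac18\quad\text{for every transcript }z.\tag{18}$$

Before conditioning, $\|u\|_1/\sqrt d$ is a $1$-Lipschitz function of $u$ with mean $\sqrt{2/\pi}$. The conditioning event has probability at least $3/4$. Gaussian concentration therefore shows that (17) fails with probability at most $\frac43(Ne^{-d/1000}+N^2e^{-d/32})$. Hoeffding's inequality shows that (18) fails with probability at most $\exp(2T^2-\sqrt N/32)$.

Since $k\ge C_0\log T$, both bounds are below $1/2$ when $C_0$ is large. Fix a sample that satisfies (17) and (18). Then (17) gives part (a).

**Information under $\nu$.** Fix an algorithm, which may know the sample. First run it with $\theta_\star=2xu$ and $u\sim\nu$. Let $Z$ be its transcript and $P$ the marginal law of $Z$. The probabilities of contexts and actions given the past do not depend on $u$. So the law of $Z$ given $u$ is $P(z)\ell_z(u)$, for every $u$ with $\|u\|_2\le2$.

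At any time, the posterior density of $u$ is $e^{-d\|u\|_2^2/2}$ times a log-concave function. By the Brascamp–Lieb inequality [6], any such distribution has covariance at most $\mathbf I/d$. For $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. The chain rule for mutual information gives
$$\mathbb E\log\ell_Z(u)\le\frac43\cdot\frac{4x^2}d\sum_{s\le n}\mathbb E\|a_s\|_2^2\le\frac{6n\lambda x^2}d\le6c_0k .$$
The negative part of $\log\ell_Z(u)$ has mean at most $1$, since $y\log(1/y)\le1$. So, for small $c_0$ and large $C_0$,
$$\mathbb P[\ell_Z(u)>B]\le\frac{6c_0k+1}{\log B}\le\frac12 .$$
Consequently $\mathbb E_{z\sim P}\mathbb E_\nu f_z\ge\mathbb P[\ell_Z(u)\le B]\ge1/2$.

**Passing to the sample.** Now let $\theta_\star=\theta^I$, and let $\hat I$ be any randomized function of the transcript. By (18),
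$$\mathbb P[\hat I\ne I]=\mathbb E_{z\sim P}\frac1N\sum_i\ell_z(u_i)\,\mathbb P[\hat I\ne i\mid z]\ge\mathbb E_{z\sim P}\frac1N\sum_if_z(u_i)-\frac BN\ge\frac12-\frac18-\frac BN .$$
For large $C_0$ we have $B/N\le1/8$, which proves (b). ∎

**Proof of (5).** Fix $m$ and let $n=t_{m-1}$. Define
$$v=\min\{c_0D_0/n,\ 1/64\},\qquad x=\inf\{y>0:y^2F(y)\ge v\},\qquad \lambda=v/x^2 .$$
Then $\sqrt v\le x\le1/8$, so $\lambda\le1$. Since $F$ is nondecreasing, $F(y)\ge\lambda$ for all $y>x$. For $y<x$ we have $yF(y)<v/y$, and letting $y\uparrow x$ gives $\omega_F(v)\le2v/x$.

Consider the instances of Lemma 7. In each of them, $\mathbb P[\operatorname{gap}(\mathcal A)<y]$ is zero for $y\le x$ and at most $\lambda$ for $y>x$. They all have profile $F$.

Let $t\le t_m$. The action the learner would take on seeing $\mathcal A_t=\mathcal U$ uses no reward from after round $n$. It can thus be simulated from the first $\min\{n,t-1\}$ rounds and independent randomness. By Lemma 7, averaging over $I$,
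$$\mathbb E\Delta_t\ge\frac{\lambda x}4=\frac v{4x}\ge\frac{\omega_F(v)}8 .$$
If $v=1/64$, then $x=1/8$ and $v/(4x)=1/32$. Otherwise $\omega_F(v)\ge c_0\,\omega_F(D_0/n)$. In both cases $\mathbb E\Delta_t\ge c\,\omega_F(D_0/n)$. Sum over $t\le t_m$ and choose the worst $I$ and $m$.

**Proof of (6).** We use the standard recursion over batch endpoints [9]. Put $w_m=t_m\Delta^2/D_0$ and $Q=\max_mw_m/\max\{1,w_{m-1}\}^\beta$. By (5) and (16), $\mathbb ER_T\ge cQD_0/\Delta$. The first index with $w_m\ge1$ shows that $Q\ge1$. Since $s_m=1+\beta s_{m-1}$, induction gives $w_m\le Q^{s_m}$. Hence $Q\ge(T\Delta^2/D_0)^{1/s_M}$. ∎

**Proof of Corollary 2.** For (a), a term of (2) with $t_m\ge D$ is at most $(D/D_0)\,t_m\omega_F(D_0/t_{m-1})$. The first such term equals $t_m\omega_F(1)=t_m\ge D$, and every earlier term equals $D$. The sum is thus at most $MD/D_0$ times the maximum in (5). For (b), compare (4) and (6), using $D_0\le D\le4D_0$ and $s_M\le2+\alpha$. ∎

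## I Proof of Theorem 4: one policy per batch

We simulate the exploration on stored contexts and deploy the resulting mixture. This device is used in [21] and, in related forms, in [17, 22].

**The algorithm.** Let $\ell=\log(2dT)\le3\log T$, and use $\sigma^2=80\pi\ell$. For now, give batch $m$ length $2T_m$. Use any fixed policy in batch 1, and set $\theta_1=0$.

At the end of batch $m$, run the inner loop of Algorithm 1, with $\theta_m$ and $\rho_m$, on the last $T_m$ action sets of that batch. This simulation needs no rewards. Keep its matrices $\mathbf W_1,\dots,\mathbf W_{T_m}$.

In each round of batch $m+1$, draw a uniform index $s\le T_m$ and a fresh $g$, and play
$$\mathcal O\big(\mathcal A_t;c_m(\mathcal A_t)+\rho_m\sigma\mathbf W_s^{-1/2}g\big).$$
Compute $\theta_{m+1}$ by regularized least squares from the first $T_m$ rounds of batch $m+1$. The total number of oracle calls is $O(T)$.

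**Comparing the two designs.** The estimate $\theta_m$ depends on no round after the middle of batch $m$. The contexts used in the simulation are therefore i.i.d. and independent of it. So Lemmas 1 and 2, and inequalities (9) and (10), hold for the simulation with $p=1$.

Let $\tilde{\mathbf V}$ be the regularized design matrix of the simulated actions. Let $\mathbf V$ be that of the $T_m$ real actions used for $\theta_{m+1}$. In both sequences, the conditional expectations of $aa^\top$ have the same sum $\boldsymbol\Sigma$, because the real policy mixes the simulated ones uniformly.

For bounded adapted symmetric $d\times d$ matrices $\mathbf Y_s$, the supermartingale inequality of [19] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_s\big(\mathbf Y_s-\log\mathbb E_{s-1}e^{\mathbf Y_s}\big)\Big)\le d,$$
where $\mathbb E_{s-1}$ conditions on the past. For $0\preceq\mathbf Y\preceq\mathbf I$, we have $\log\mathbb Ee^{\mathbf Y}\preceq(e-1)\mathbb E\mathbf Y$ and $\log\mathbb Ee^{-\mathbf Y}\preceq-(1-1/e)\mathbb E\mathbf Y$. By Markov's inequality, with probability at least $1-2de^{-\ell}=1-1/T$,
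$$\tilde{\mathbf V}-\mathbf I\preceq(e-1)\boldsymbol\Sigma+\ell\,\mathbf I,\qquad (1-1/e)\boldsymbol\Sigma\preceq\mathbf V-\mathbf I+\ell\,\mathbf I .$$
Together these imply $\tilde{\mathbf V}\preceq5\ell\,\mathbf V$.

**Estimation error.** Condition on the history before batch $m+1$, including the simulation, and on the contexts and random draws of that batch. This determines whether $\tilde{\mathbf V}\preceq5\ell\mathbf V$. When it holds, $2\pi\mathbf V^{-1}\preceq\sigma^2(8\tilde{\mathbf V})^{-1}$. Lemmas 5 and 4(a) then bound the conditional mean of $\phi_{\mathcal A}(\theta_{m+1}-\theta_\star)^2$ by $2\Phi_{\mathcal A}(8\tilde{\mathbf V})$. Using (9) and (10) as in App. D,
$$\mathbb E\,\mathbb E_{\mathcal A}\min\{1,\phi_{\mathcal A}(\theta_{m+1}-\theta_\star)^2\}\le408\,\sigma^2\frac{14D}{T_m}+\frac1T\le\frac{CD\log T}{T_m}.$$
Steps 1–3 of App. E now give $\mathbb E\mathcal E_m\le CD\log T/T_{m-1}$.

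**Regret.** The expected squared regret of the mixture policy is the expectation of the left side of (14) for the simulation. Hence every round $t$ of batch $m+1$ satisfies
$$\mathbb E\Delta_t^2\le CD\log T/T_{m-1}.$$

Apply this construction to the schedule $T_0;T_1,T_1,T_2,T_2,\dots,T_M,T_M$. For $j\ge2$, every round in the two batches of length $2T_j$ has $\mathbb E\Delta_t^2\le CD\log T/T_{j-1}$. By (15), these two batches have expected regret at most $CT_j\,\omega_F(D\log T/T_{j-1})$. The same bound holds for $j=1$, since $\omega_F(\log T)=1$. Summing over $j$ proves the bound. The last claim of the theorem follows from the doubling schedule and (16). ∎
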